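\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm,enumerate,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\GLERP}{GLERP}
\DeclareMathOperator{\GIDER}{GIDER}
\DeclareMathOperator{\spanop}{span}
\DeclareMathOperator{\Der}{Der}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\wt}{wt}

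\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Limits of Polynomial Reproduction on the Grassmann Manifold:\\ Closed-Form Schemes and the Bisection Defect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lagrange interpolation in a vector space is refinable: if an interpolant is sampled on either half of its interval and interpolated again, the same curve comes back. On the Grassmann manifold, the geodesic interpolant \(\GLERP\) has this property. We ask whether its recursive extensions \(\GIDER_n\) can be modified to have it too. We consider schemes on \(\Gr(r,m)\), with \(m\ge3\), \(0<r<m\) and \(n+1\ge3\) nodes, that are smooth, analytic in the data, equivariant under \(O(m)\), and equal to scalar Lagrange interpolation for data on a geodesic. We prove that such a scheme is never refinable if its value at even one point other than a node is a closed-form function of the data. A closed form may use algebraic functions, exponentials, logarithms and implicit functions. Consequently, for almost all sufficiently close data, no curve through the data is reproduced exactly on the interval and on both halves. For data of diameter \(\eps\), the largest defect has an exact order \(\eps^p\). We show that \(p=3\) for \(\GIDER_n\) and that \(\GLERP\) steps alone can make \(p\) arbitrarily large. For fixed \(n\), the number of steps needed lies between constant multiples of \(\log p\) and \(p^5\). The obstruction also excludes exact subdivision for closed-form B\'ezier schemes under the corresponding assumptions.
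\end{abstract}

\section{Introduction}

Curves of subspaces and rotations have to be reconstructed from samples in model reduction, computer graphics and geometric data analysis. A standard way to obtain an interpolant is to take a Euclidean algorithm and replace its straight segments by geodesics. This has been done for the algorithms of de Casteljau, Aitken and Neville \cite{ParkRavani,LinWalker,Mosquera}. On the Grassmann manifold \(\Gr(r,m)\), Leung \cite{Leung} calls the geodesic step \(\GLERP\) and the resulting Neville interpolant \(\GIDER_n\), and obtains the local error bound \(\cO(h^{n+1})\) for equally spaced samples. A spherical counterpart is given in \cite{LeungSphere}.

In a vector space, this error bound comes from an exact statement. Through any \(n+1\) data there passes a curve, the polynomial, that is reproduced without error from every set of \(n+1\) of its samples. The same holds for \(\GLERP\), which is exact on geodesics. The present work asks how much of this exactness can be kept for \(n\ge2\), by \(\GIDER_n\) or by any other formula. We use a weak test. The interpolant is sampled on each half of its interval, the new samples are interpolated, and the result is compared with the original curve. We call the discrepancy the \emph{bisection defect}, and we call the scheme \emph{refinable} if the defect vanishes. Up to a constant, the defect is a lower bound for the error, on these three intervals, of \emph{every} curve through the data.

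Two kinds of polynomial-like curves are in use on manifolds. The first kind is given by finitely many formulas. It includes the recursive constructions above, tangent-space interpolation \cite{AmsallemFarhat}, and Riemannian centers of mass with Lagrange weights \cite{Sander}. Particular constructions of this kind are known to lose their Euclidean consistency. For example, evaluation and repeated bisection by de Casteljau's algorithm have to be studied as different methods \cite{Noakes,Mancinelli}. The second kind is given by a differential equation, as for the rolled curves of Jupp and Kent \cite{JuppKent} and the Riemannian polynomials of Hinkle et al.\ \cite{Hinkle}. A piece of such a curve is a curve of the same type, but it is computed by numerical integration. The survey \cite{Hanik} describes the lack of closed formulas as a main drawback of this approach. These works concern individual constructions, and they leave open whether some other formula has both advantages. We are not aware of an earlier result that excludes this.

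The main result, Theorem~\ref{thm:main}, excludes it for every \(n\ge2\) on every Grassmann manifold of dimension at least two. It applies to all \emph{Lagrange schemes}, by which we mean smooth interpolation rules that are analytic in the data, commute with orthogonal transformations of \(\bR^m\), and reduce to scalar Lagrange interpolation on geodesics. If such a scheme is refinable, then none of its values between the nodes is a closed-form function of the data. Closed forms may contain singular value decompositions, matrix exponentials and logarithms, and solutions of nonsingular elementary equations. The dependence on the curve parameter need not be elementary.

The second contribution determines how closely refinability can be approached. A Lagrange scheme that is not refinable has a largest defect of exact order \(\eps^p\) on data of diameter \(\eps\), with \(p\ge3\). We show that \(\GIDER_n\) has the lowest possible order, \(p=3\), for every \(n\ge2\). We then construct, for fixed \(n\) and any \(p\), a scheme of order at least \(p\) that consists of \(\cO(p^5)\) \(\GLERP\) steps, and we prove that at least a constant times \(\log p\) steps are necessary. Thus the defect of \(\GIDER_n\) can be reduced to any finite order, and no closed-form Lagrange scheme removes it.

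The proof linearizes the scheme along a geodesic traversed with constant acceleration. Refinability produces a linear differential equation with polynomial coefficients, and rotational symmetry makes \(e^{\pm\ii z^2}\) two of its solutions. A closed form would force the Lie algebra of its differential Galois group to be nilpotent. The Wronskian would then have a complex zero, which is impossible.

Several ingredients have earlier sources. The rescaling argument resembles those for linear refinement equations \cite{MicchelliPrautzsch}. Testing integrability on a variational equation is the strategy of Morales-Ruiz and Ramis \cite{MoralesRamis}, and the passage of commutativity to such an equation is in the spirit of Casale \cite{Casale}. The differential forms attached to exponentials are those of Ax and Rosenlicht \cite{Ax,Rosenlicht}. For functions of one variable, Jaoui and Kirby \cite{JaouiKirby} show that implicitly elementary solutions of linear equations have virtually abelian Galois groups. Our commutator argument is of the type used by Ribet \cite{Ribet}. In our setting the differential equation is not known in advance, and only certain interpolation weights built from its solutions have a closed form. We therefore prove the required algebraic statements directly.

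Section~\ref{sec:background} fixes the notation and the meaning of closed form. Section~\ref{sec:defect} introduces the bisection defect. Section~\ref{sec:linear} carries out the linearization and treats \(\GIDER_n\). Section~\ref{sec:obstruction} proves the main theorem, and Section~\ref{sec:finite} gives the constructions and the bounds on the number of steps. Section~\ref{sec:comparison} compares the standard methods, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Background}\label{sec:background}

\begin{assump}[Standing assumptions]\label{assump:standing}
Throughout, \(m\ge3\), \(1\le r\le m-1\) and \(n\ge2\). The nodes \(0=t_0<t_1<\dots<t_n=1\) are fixed and need not be equally spaced.
\end{assump}

We write \(\Pi_n\) for the real polynomials of degree at most \(n\) and \(L_0,\dots,L_n\) for the Lagrange basis. Taking orthogonal complements identifies \(\Gr(m-1,m)\) with \(\Gr(1,m)\), so in the proofs we may assume \(m-r\ge2\).

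\subsection{Geodesics and Coordinates}

We use the canonical metric \cite{EdelmanAriasSmith}, with distance \(d_{\Gr}\). For nearby subspaces and real \(\lambda\), set \(\GLERP(\cY,\cZ;\lambda)=\Exp_{\cY}(\lambda\Log_{\cY}\cZ)\). The interpolant \(\GIDER_n\) is the entry \(\mathcal I_0^n\) of the recursion
\[
    \mathcal I_j^0=\cY_j,\qquad
    \mathcal I_j^k=\GLERP\Bigl(\mathcal I_j^{k-1},\mathcal I_{j+1}^{k-1};\frac{t-t_j}{t_{j+k}-t_j}\Bigr).
\]

The tangent space at \(q\in\Gr(r,m)\) is identified with the space \(\fp_q\) of skew-symmetric matrices that map \(q\) into \(q^\perp\) and \(q^\perp\) into \(q\). Then \(\Exp_qA=e^Aq\). Let \(J_q\) be the orthogonal matrix equal to \(I\) on \(q\) and to \(-I\) on \(q^\perp\). Since \(J_qAJ_q=-A\) for \(A\in\fp_q\), we have
\begin{equation}\label{eq:reflection}
    J_q\cZ=\GLERP(q,\cZ;-1),\qquad e^A=J_{\Exp_q(A/2)}\,J_q .
\end{equation}

Near \(\spanop(e_1,\dots,e_r)\) we use the graph coordinate \(X\in\bR^{(m-r)\times r}\), which represents the column space of \(\binom{I_r}{X}\). A tuple of data is denoted by \(\bY=(\cY_0,\dots,\cY_n)\), and its coordinates by \(\bX=(X_0,\dots,X_n)\).

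\subsection{Closed-Form Maps}

\begin{definition}[Closed form]\label{def:closed}
A map \(f\) has a \emph{closed form} on a nonempty open set \(O\subset\bR^N\) if its components occur among complex-valued real-analytic functions \(v_1,\dots,v_\nu\) on \(O\) that satisfy
\begin{equation}\label{eq:system}
    G_i(\xi,v_1,\dots,v_\nu,e^{v_1},\dots,e^{v_\nu})=0,\qquad i=1,\dots,\nu,\quad \xi\in O.
\end{equation}
Here the \(G_i\) are complex polynomials, and the Jacobian of \(v\mapsto G(\xi,v,e^v)\) is required to be invertible along the solution.
\end{definition}

These are the implicitly elementary, or exponentially algebraic, functions \cite{JaouiKirby}. A system \eqref{eq:system} can be enlarged by one unknown and one equation so as to include the exponential or a logarithm of a component. It can also be enlarged by any analytic function that is algebraic over \(\bC(\xi,v,e^v)\), using its minimal polynomial. The new Jacobian is block triangular, and it is invertible after \(O\) is shrunk. Hence every finite formula in algebraic, exponential, logarithmic, trigonometric and inverse trigonometric functions has a closed form on a suitable open set.

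Inverse maps are also included. Suppose that some components of \(v\) form a diffeomorphism \(\xi'=f(\xi)\). Regard \(\xi\) as a further unknown and append the equations \(f=\xi'\). The enlarged system is nonsingular, so \(\xi\) and all of \(v\) have a closed form as functions of \(\xi'\).

\begin{remark}[Grassmann operations]\label{rem:closed}
The matrix formulas for \(\Exp\) and \(\Log\) in \cite[Section~2.2]{Leung} use matrix arithmetic, orthonormalization, and the functions \(\cos\sqrt x\), \(\sin\sqrt x/\sqrt x\) and \(\arctan\sqrt x/\sqrt x\) of positive semidefinite matrices. If such a matrix depends analytically on \(\xi\), then on a smaller open set its distinct eigenvalues are analytic, and each is positive or identically zero. The matrix function is then a rational expression in the entries, the eigenvalues and the scalar function values. Shrinking once for each operation, we see that any finite composition of \(\Exp\), \(\Log\) and linear combinations has a closed form on an open subset of any given nonempty open set in its domain. Removable singularities of the formulas are therefore harmless.
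\end{remark}

\section{Lagrange Schemes and the Bisection Defect}\label{sec:defect}

All statements are local. They concern tuples whose diameter \(\diam\bY=\max_{i,j}d_{\Gr}(\cY_i,\cY_j)\) is smaller than a positive number that may depend on the scheme.

\begin{definition}[Lagrange scheme]\label{def:scheme}
A \emph{Lagrange scheme} is a \(C^\infty\) map \((\bY,t)\mapsto S(\bY;t)\in\Gr(r,m)\), defined for all tuples of small diameter and all \(t\in[0,1]\), which is real analytic in \(\bY\) for each \(t\) and satisfies the following conditions.
\begin{enumerate}[(S1)]
\item \(S(\bY;t_j)=\cY_j\) for \(j=0,\dots,n\).
\item \(S(Q\cY_0,\dots,Q\cY_n;t)=QS(\bY;t)\) for all \(Q\in O(m)\).
\item If \(g\) is a unit-speed geodesic and \(\cY_j=g(\theta_j)\) with small \(\theta_j\), then \(S(\bY;t)=g\bigl(\sum_jL_j(t)\theta_j\bigr)\).
\end{enumerate}
The scheme has a \emph{closed form at} \(t_*\) if every neighborhood of \(\bX=0\) contains an open set on which \(S(\,\cdot\,;t_*)\), written in graph coordinates, has a closed form.

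A \emph{\(\GLERP\) scheme with \(s\) steps} is a Lagrange scheme computed by a fixed list of \(s\) \(\GLERP\) operations. Each operation acts on data points or earlier results, and its parameter is a smooth function of \(t\) alone.
\end{definition}

Thus \(\GIDER_n\) is a \(\GLERP\) scheme with \(n(n+1)/2\) steps. For a list of \(\GLERP\) operations, (S2) is automatic. Condition (S3) is necessary for accuracy of order \(n+1\), because on a geodesic the list acts as a linear rule with fixed weights. By Remark~\ref{rem:closed}, a \(\GLERP\) scheme has a closed form at every \(t_*\).

\begin{definition}[Bisection defect]
For \(\sigma\in\{0,1\}\), let \(\phi_\sigma(t)=(\sigma+t)/2\), and let \(B_\sigma\bY\) be the tuple with entries \(S(\bY;\phi_\sigma(t_j))\). The \emph{bisection defect} is
\[
    D(\bY)=\max_{\sigma\in\{0,1\}}\ \max_{0\le t\le1}\
    d_{\Gr}\bigl(S(\bY;\phi_\sigma(t)),\,S(B_\sigma\bY;t)\bigr).
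\]
The scheme is \emph{refinable} if \(D(\bY)=0\) for all tuples of sufficiently small diameter.
\end{definition}

\begin{lemma}[Order of the defect]\label{lem:order}
If a Lagrange scheme is not refinable, then \(D(\bY)>0\) for almost all tuples of small diameter. Moreover, there are an odd integer \(p\ge3\) and constants \(c,C>0\) such that, for small \(\eps\),
\[
    c\,\eps^p\le\sup_{\diam\bY\le\eps}D(\bY)\le C\eps^p .
\]
\end{lemma}

\begin{proof}
By (S2), any tuple of diameter \(\eps\) can be moved to one with \(\|\bX\|=\cO(\eps)\) without changing \(D\). Let \(\mathcal E_\sigma(\bX;t)\) be the difference of the graph coordinates of the two points compared in \(D\). It is smooth, and it is analytic in \(\bX\) on a fixed ball. The map \(X\mapsto-X\) is induced by an orthogonal matrix, so \(\mathcal E_\sigma\) is odd in \(\bX\). By (S3), the linear part of \(S\) at \(\bX=0\) is \(\sum_jL_j(t)X_j\). Hence the linear part of \(\mathcal E_\sigma\) vanishes.

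Some \(\mathcal E_\sigma(\,\cdot\,;t)\) is not identically zero, and its zero set has measure zero. Let \(p\) be the least degree of a nonzero Taylor term at \(\bX=0\), over all \(\sigma\) and \(t\). Taylor's theorem gives the upper bound uniformly in \(t\). The lower bound holds along a ray on which such a term does not vanish.
\end{proof}

We call \(p=p(S)\) the \emph{refinement order}, and we put \(p(S)=\infty\) for a refinable scheme.

\begin{remark}[A lower bound for every curve]\label{rem:bestcase}
Let \(\gamma:[0,1]\to\Gr(r,m)\) be any curve of small diameter with \(\gamma(t_j)=\cY_j\). Let \(\err(\gamma)\) be the largest uniform error made by \(S\) in interpolating \(\gamma\), \(\gamma\circ\phi_0\) and \(\gamma\circ\phi_1\). The entries of \(B_\sigma\bY\) lie within \(\err(\gamma)\) of the samples of \(\gamma\circ\phi_\sigma\). If \(\Lambda\) is a Lipschitz constant of \(S\) with respect to the data, the triangle inequality gives
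\begin{equation}\label{eq:bestcase}
    \err(\gamma)\ge\frac{D(\bY)}{2+\Lambda}.
\end{equation}
\end{remark}

\section{Linearization along a Geodesic}\label{sec:linear}

Consider the surface \(\Sigma\) of subspaces
\[
    \spanop(\cos\theta\,e_1+\sin\theta\,e_{r+1}+u\,e_{r+2})\oplus\spanop(e_2,\dots,e_r),
\]
with coordinates \((\theta,u)\). In the graph chart, \(X_{11}=\tan\theta\), \(X_{21}=u/\cos\theta\), and all other entries vanish. Within the chart, \(\Sigma\) is the common fixed set of the sign change of \(e_2,\dots,e_r\) and the sign change of \(e_{r+3},\dots,e_m\). By (S2), a Lagrange scheme maps data in \(\Sigma\) to curves in \(\Sigma\). The surface is totally geodesic and locally isometric to the unit sphere, with equator \(u=0\).

Let \(\theta\in\Pi_n\) be small, and take the data \((\theta(t_j),u_j)\). By (S3) and the symmetry \(u\mapsto-u\), the interpolant has the coordinates
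\[
    \Bigl(\theta(t),\ \sum_{j=0}^nw_j(\theta;t)u_j\Bigr)+\cO(|u|^2).
\]
This defines smooth \emph{weights} \(w_j\). Let \(V_\theta\) be the complex span of the functions \(w_j(\theta;\cdot)\). We have
\begin{equation}\label{eq:weights}
    w_j(0;t)=L_j(t),\qquad w_j(\theta+\mathrm{const};t)=w_j(\theta;t),\qquad \cos\theta,\ \sin\theta\in V_\theta .
\end{equation}
The first identity is (S3) for the geodesic \(\theta=0\), and the second follows from rotations in the \((e_1,e_{r+1})\)-plane. For the third, a rotation by a small angle \(\kappa\) in the \((e_1,e_{r+2})\)-plane sends \((\theta,0)\) to \((\theta,\kappa\cos\theta)+\cO(\kappa^2)\). Hence (S2) gives \(\cos\theta(t)=\sum_jw_j(\theta;t)\cos\theta(t_j)\). The \((e_{r+1},e_{r+2})\)-plane gives the same identity for the sine.

Differentiating the defect with respect to \(u_l\) produces
\begin{equation}\label{eq:lindefect}
    R_{\sigma,l}(\theta;t)=w_l(\theta;\phi_\sigma(t))-\sum_{j=0}^nw_j(\theta\circ\phi_\sigma;t)\,w_l(\theta;\phi_\sigma(t_j)).
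\end{equation}
We call \(S\) \emph{linearly refinable} if all \(R_{\sigma,l}\) vanish for small \(\theta\). A refinable scheme is linearly refinable. More generally, since differentiation lowers the order of vanishing by at most one,
\begin{equation}\label{eq:linorder}
    p(S)\ge p\quad\Longrightarrow\quad R_{\sigma,l}(\theta;t)=\cO(\|\theta\|^{p-1}).
\end{equation}

For one \(\GLERP\) step between \((\theta_a,u_a)\) and \((\theta_b,u_b)\), the formula for great circles gives the linearized output
\begin{equation}\label{eq:linglerp}
    u=\frac{\sin((1-\lambda)\ell)}{\sin\ell}\,u_a+\frac{\sin(\lambda\ell)}{\sin\ell}\,u_b,\qquad \ell=\theta_b-\theta_a .
\end{equation}
For \(\ell=0\) the two coefficients are \(1-\lambda\) and \(\lambda\).

\subsection{The Case of \texorpdfstring{\(\GIDER_n\)}{GIDERn}}

\begin{prop}[Refinement order of \(\GIDER_n\)]\label{prop:gider}
Under Assumption~\ref{assump:standing}, \(p(\GIDER_n)=3\).
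\end{prop}

\begin{proof}
Take \(\theta(t)=\omega t\). For \(u=0\), all entries on the first level of the recursion coincide, so \(\ell=0\) on all later levels. By \eqref{eq:linglerp},
\[
    w_l(\theta;t)=L_l(t)+\omega^2M_l(t)+\cO(\omega^4),\qquad M_l\in\Pi_{n+2}.
\]
The point \(\cY_0\) enters only through \(\mathcal I_0^1\). Therefore
\[
    w_0=\frac{\sin(\omega(t_1-t))}{\sin(\omega t_1)}\prod_{k=2}^n\frac{t_k-t}{t_k},
    \qquad M_0(t)=\frac16\,t(2t_1-t)L_0(t).
\]

Suppose that \(p(\GIDER_n)\ge5\). By \eqref{eq:linorder}, the coefficient of \(\omega^2\) in \eqref{eq:lindefect} vanishes, that is,
\[
    M_l(\phi_\sigma(t))=\sum_jL_j(t)M_l(\phi_\sigma(t_j))+\frac14\sum_jM_j(t)L_l(\phi_\sigma(t_j)).
\]
Define a linear map \(T:\Pi_n\to\Pi_1\) by \(TL_l=M_l^{(n+1)}\). Differentiating \(n+1\) times gives
\[
    (Tf)\circ\phi_\sigma=2^{n-1}T(f\circ\phi_\sigma),\qquad f\in\Pi_n .
\]
Composition with \(\phi_\sigma\) has the eigenvectors \((t-\sigma)^k\), with eigenvalues \(2^{-k}\). The case \(\sigma=0\) therefore shows that \(T\) annihilates \(\Pi_{n-2}\), and that \(Tt^{n-1}=\beta\) and \(Tt^n=\alpha t\) for some constants \(\alpha,\beta\). The case \(\sigma=1\) shows that \(T(t-1)^n=\alpha t-n\beta\) vanishes at \(t=1\). Hence \(\alpha=n\beta\), and \(T\) is a multiple of \(d^{n-1}/dt^{n-1}\).

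It follows that the polynomials \(M_0^{(n+1)}\) and \(L_0^{(n-1)}\), both of degree one, have the same zero. Differentiation preserves the mean of the zeros of a polynomial. The zeros of \(L_0\) are \(t_1,\dots,t_n\), and \(M_0\) has the additional zeros \(0\) and \(2t_1\). Thus the mean of \(t_1,\dots,t_n\) equals \(t_1\), which is false for \(n\ge2\). Lemma~\ref{lem:order} now gives \(p=3\).
\end{proof}

\subsection{The Differential Equation of a Refinable Scheme}

We now let the data move along the equator with constant acceleration. For small real \(x\) and \(h\), put \(\theta_{x,h}(t)=(x+th)^2\). This polynomial belongs to \(\Pi_n\) because \(n\ge2\).

\begin{prop}[Polynomial coefficients]\label{prop:ode}
Let \(S\) be a linearly refinable Lagrange scheme. Then there are polynomials \(a_1,\dots,a_{n+1}\) such that the space \(\cV\) of entire solutions of
\begin{equation}\label{eq:ode}
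    U^{(n+1)}+a_1(z)U^{(n)}+\dots+a_{n+1}(z)U=0
\end{equation}
contains \(e^{\ii z^2}\) and \(e^{-\ii z^2}\), and such that for small \(x,h\) and all \(t\in[0,1]\),
\begin{equation}\label{eq:relation}
    U(x+th)=\sum_{j=0}^nw_j(\theta_{x,h};t)\,U(x+t_jh),\qquad U\in\cV .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:weights}, the Wronskian of the weights has no zero on \([0,1]\) when \(\theta\) is small. Hence \(V_\theta\) is the solution space of a unique equation
\[
    u^{(n+1)}+\sum_{k=1}^{n+1}b_k\,u^{(n+1-k)}=0,
\]
whose coefficients depend smoothly on \(\theta\) and \(t\). They do not change when a constant is added to \(\theta\). We may thus write \(b_k=b_k(\omega;t)\), where \(\omega=(\theta'(t),\dots,\theta^{(n)}(t))\) ranges over a small box centered at zero.

Linear refinability gives \(V_\theta\circ\phi_\sigma\subset V_{\theta\circ\phi_\sigma}\). Both spaces have dimension \(n+1\), so they are equal. Put \(\tau\ast\omega=(\tau\omega_1,\tau^2\omega_2,\dots,\tau^n\omega_n)\). The chain rule and the uniqueness of the equation give
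\begin{equation}\label{eq:scaling}
    b_k(\omega;\phi_\sigma(t))=2^k\,b_k(\tfrac12\ast\omega;t).
\end{equation}
Give the monomial \(\omega^\alpha\) the weight \(\wt\alpha=\sum_ii\alpha_i\). By Taylor's theorem,
\[
    b_k(\omega;t)=\sum_{\wt\alpha\le k}c_\alpha(t)\omega^\alpha+\rho(\omega;t),
    \qquad|\rho(\tau\ast\omega;t)|\le C\tau^{k+1}\quad(0\le\tau\le1),
\]
uniformly in \(\omega\) and \(t\). Each term, including \(\rho\), satisfies \eqref{eq:scaling}.

The images of \(\phi_0\) and \(\phi_1\) cover \([0,1]\). Applying \eqref{eq:scaling} \(N\) times gives \(|\rho|\le C2^{kN}2^{-(k+1)N}\), so \(\rho=0\). Likewise \(\max|c_\alpha|=2^{k-\wt\alpha}\max|c_\alpha|\), so \(c_\alpha=0\) if \(\wt\alpha<k\). If \(\wt\alpha=k\), then \(c_\alpha(t/2)=c_\alpha(t)\), and \(c_\alpha\) is constant by continuity. Hence \(b_k\) is a polynomial in \(\omega\), homogeneous of weight \(k\) and independent of \(t\).

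For \(\theta=\theta_{x,h}\) and \(z=x+th\), we have \(\omega=h\ast(2z,2,0,\dots,0)\). Thus \(b_k=h^ka_k(z)\), where \(a_k(z)=b_k(2z,2,0,\dots,0)\). For \(h\ne0\), the space \(V_{\theta_{x,h}}\) therefore consists of the functions \(t\mapsto U(x+th)\) with \(U\in\cV\). The last statement of \eqref{eq:weights} gives \(e^{\pm\ii z^2}\in\cV\). Finally, (S1) gives \(w_j(\theta;t_l)=\delta_{jl}\), which implies \eqref{eq:relation}. The case \(h=0\) follows by continuity.
\end{proof}

\begin{remark}[Three nodes]
The coefficients are even in \(\theta\), by the sign change of \(e_{r+1}\). For \(n=2\), this and \eqref{eq:weights} force \eqref{eq:ode} to be \(U'''+4z^2U'+12zU=0\). Its third solution is the Fresnel-type integral \(\int_0^z\cos(z^2-y^2)\,dy\). For larger \(n\), the proof below has to treat every equation of the form \eqref{eq:ode}.
\end{remark}

\section{The Obstruction for Closed-Form Schemes}\label{sec:obstruction}

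We show that the weights in \eqref{eq:relation} cannot come from a closed form. The argument compares the symmetries of two differential fields. We first prove that the symmetries attached to a closed form commute, and then that those of \eqref{eq:ode} are not even nilpotent.

\subsection{Symmetries of Differential Fields}

Let \(\Bbbk=\bC(\xi_1,\dots,\xi_N)\). A \emph{differential field} over \(\Bbbk\) is a field \(F\supset\Bbbk\) with commuting derivations \(\partial_1,\dots,\partial_N\) that extend the partial derivatives and have common kernel \(\bC\). An algebraic extension of a differential field is again a differential field. Let \(\Der F\) be the \(F\)-vector space of derivations of \(F\) that vanish on \(\Bbbk\). A \emph{symmetry} is a derivation that vanishes on \(\Bbbk\) and commutes with every \(\partial_l\). A \emph{frame} of \(F\) is a finite basis of \(\Der F\) consisting of symmetries.

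We use the following standard facts in characteristic zero \cite[Chapter~VIII]{Lang}. A derivation extends from a subfield to a larger field, with values in any common extension, and the extension is unique if the larger field is algebraic over the subfield. The derivations of \(F\) that vanish on a subfield \(F_0\) have as common kernel the algebraic closure of \(F_0\) in \(F\). If \(\Der F\) has finite dimension, this dimension is the transcendence degree of \(F\) over \(\Bbbk\). In that case a basis of \(\Der F\) is also a basis for the \(\Bbbk\)-derivations from \(F\) into any larger field.

\begin{lemma}[Existence of frames]\label{lem:frame}
Suppose that finitely many \(F\)-linear functionals \(\eta\) on \(\Der F\) have common kernel zero and satisfy
\begin{equation}\label{eq:frameA}
    \eta([\partial_l,\delta])=\partial_l\eta(\delta)
\end{equation}
for all \(l\) and all \(\delta\in\Der F\). Then \(F\) has a frame. If also
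\begin{equation}\label{eq:frameB}
    \eta([\delta,\delta'])=\delta\eta(\delta')-\delta'\eta(\delta)
\end{equation}
for all \(\delta,\delta'\in\Der F\), then \(F\) has a frame whose elements commute.
\end{lemma}

\begin{proof}
Choose among the functionals a basis \(\eta_1,\dots,\eta_\nu\) of the dual space, and let \(Z_1,\dots,Z_\nu\) be the dual basis. The values \(\eta_i(Z_j)\) are constants. Hence \eqref{eq:frameA} gives \([\partial_l,Z_j]=0\), and \eqref{eq:frameB} gives \([Z_i,Z_j]=0\).
\end{proof}

\begin{lemma}[Restriction of frames]\label{lem:restrict}
Let \(F_0\subset F\subset\cM\) be differential fields, and let \(Z_1,\dots,Z_\nu\) be a frame of \(F\).
\begin{enumerate}[(i)]
\item Every symmetry \(F_0\to\cM\) is the restriction of a \(\bC\)-linear combination of the \(Z_i\).
\item If the \(Z_i\) commute, then the algebraic closure \(F_1\) of \(F_0\) in \(F\) has a commuting frame.
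\end{enumerate}
\end{lemma}

\begin{proof}
The restrictions of the \(Z_i\) span, over \(\cM\), all \(\Bbbk\)-derivations \(F_0\to\cM\). Renumber them so that the first \(\mu\) restrictions form a basis. If \(\sum_{i\le\mu}c_iZ_i\) is a symmetry on \(F_0\), then its commutator with \(\partial_l\) is \(\sum_{i\le\mu}(\partial_lc_i)Z_i=0\). Hence all \(c_i\) lie in \(\bC\), which proves (i).

For (ii), the same argument allows us to subtract constant combinations of \(Z_1,\dots,Z_\mu\) from \(Z_{\mu+1},\dots,Z_\nu\) so that the latter vanish on \(F_0\). They then span all derivations of \(F\) that vanish on \(F_0\), so their common kernel is \(F_1\). By commutativity, \(Z_1,\dots,Z_\mu\) preserve this kernel. Their restrictions are independent, and \(\mu\) is the transcendence degree of \(F_1\). They form the required frame.
\end{proof}

A closed form is only assumed on some open set, whereas the weights are derivatives at very special data. The next lemma connects the two. Let \(\mathcal D\subset\bR^2\) be an open disc with coordinates \((x,h)\). Let \(\cM\) be an algebraic closure of the fraction field of the complex-valued real-analytic functions on \(\mathcal D\). It is a differential field over \(\bC(x,h)\).

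\begin{lemma}[Taylor coefficients of a closed form]\label{lem:taylor}
Let \(f(x,h,\xi)\) be real analytic on \(\mathcal D\times\mathcal B\), where \(\mathcal B\) is an open ball centered at \(\xi=0\). Suppose that \(f\) has a closed form on some open subset. Let \(w(x,h)\) be a Taylor coefficient of \(f\) at \(\xi=0\), and let \(K\subset\cM\) be a differential field containing \(w\). Then \([Z,Z']w=0\) for all symmetries \(Z,Z':K\to K\).
\end{lemma}

\begin{proof}
We first work over \(\bC(x,h,\xi)\). Take a system \eqref{eq:system} for \(f\) on a connected open set, denote its Jacobian by \(\mathcal J\), and put \(F=\bC(x,h,\xi,v,e^v)\). Differentiating the system and inverting \(\mathcal J\) shows that \(F\) is a differential field. For any \(\bC\)-derivation \(\delta\) of \(F\), set
\[
    \eta_i(\delta)=\frac{\delta(e^{v_i})}{e^{v_i}}-\delta v_i .
\]
A direct calculation gives \eqref{eq:frameB} for all such derivations. Since \(\eta_i(\partial_l)=0\), this includes \eqref{eq:frameA}. If \(\delta\in\Der F\) and all \(\eta_i(\delta)\) vanish, then applying \(\delta\) to \eqref{eq:system} gives \(\mathcal J\delta v=0\), so \(\delta=0\). By Lemma~\ref{lem:frame}, \(F\) has a commuting frame.

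Let \(F_0\subset F\) be the differential field generated by \(f\). By the identity theorem, it may equally be formed on all of \(\mathcal D\times\mathcal B\). By Lemma~\ref{lem:restrict}, an algebraic extension \(F_1\) of \(F_0\) has a commuting frame \(Z_1,\dots,Z_\mu\).

We next pass to the Taylor coefficients. Let \(H\subset\cM\) be the algebraic closure of the differential field that they generate over \(\bC(x,h)\). Let \(\cL\) be an algebraic closure of the fraction field of \(H[[\xi]]\). Taylor expansion embeds \(F_0\) in \(\cL\). The embedding extends to \(F_1\), and it commutes with all partial derivatives by uniqueness of their extensions. The common kernel of the \(\xi\)-derivatives in \(\cL\) is \(H\). Indeed, this holds in the fraction field, as one sees in iterated Laurent series, and it persists in the algebraic closure because \(H\) is algebraically closed.

The \(\partial_l\) and \(Z_i\) together form a commuting basis of the \(\bC\)-derivations of \(F_1\). Hence every \(\bC\)-derivation \(\delta\) of \(\cL\) has a unique expansion
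\[
    \delta|_{F_1}=\sum_l\alpha_l(\delta)\partial_l+\sum_i\beta_i(\delta)Z_i,
    \qquad\alpha_l(\delta),\ \beta_i(\delta)\in\cL .
\]
Apply \(\delta\delta'-\delta'\delta\) to an element of \(F_1\). The second-order terms cancel because the basis commutes, and we obtain
\begin{equation}\label{eq:closedform}
    \beta_i([\delta,\delta'])=\delta\beta_i(\delta')-\delta'\beta_i(\delta),\qquad\beta_i(\partial_l)=0 .
\end{equation}

A \(\bC\)-derivation \(\delta\) of \(H\) acts coefficientwise on \(H[[\xi]]\) and extends uniquely to a derivation \(\tilde\delta\) of \(\cL\). The map \(\delta\mapsto\tilde\delta\) is \(H\)-linear, preserves commutators, and sends \(\partial_x,\partial_h\) to \(\partial_x,\partial_h\). Put \(\eta_i'(\delta)=\beta_i(\tilde\delta)\). Since \(\tilde\delta\) commutes with the \(\xi\)-derivatives, \eqref{eq:closedform} shows that they annihilate \(\eta_i'(\delta)\). Thus \(\eta'_i(\delta)\in H\). By \eqref{eq:closedform} again, the \(\eta'_i\) satisfy \eqref{eq:frameA} and \eqref{eq:frameB} on \(\Der H\).

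Suppose that \(\delta\in\Der H\) and that all \(\eta'_i(\delta)\) vanish. Since \(\tilde\delta\) annihilates \(x,h,\xi\), all \(\alpha_l(\tilde\delta)\) vanish too. Then \(\tilde\delta\) vanishes on \(F_0\), so \(\delta\) annihilates the Taylor coefficients of \(f\) and of all its derivatives. Hence \(\delta=0\). By Lemma~\ref{lem:frame}, \(H\) has a commuting frame.

Finally, apply Lemma~\ref{lem:restrict}(i) to \(K\cap H\subset H\subset\cM\). On \(K\cap H\), the symmetries \(Z\) and \(Z'\) agree with constant combinations of this frame. They therefore map \(K\cap H\) into itself and commute on it. Since \(w\in K\cap H\), the lemma follows.
\end{proof}

\subsection{Symmetries of the Differential Equation}

In this subsection, \eqref{eq:ode} is any equation with polynomial coefficients whose solution space \(\cV\) contains \(e^{\pm\ii z^2}\). We begin with a degree count of a classical type.

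\begin{lemma}[Wronskian count]\label{lem:wronskian}
The space \(\cV\) has no basis of functions \(\rho e^q\) with polynomials \(\rho\) and \(q\).
\end{lemma}

\begin{proof}
The degree of a nonzero rational function will mean its order of growth at infinity. Consider functions \(f_j=\rho_je^{q_j}\), \(j=0,\dots,k\), where the \(\rho_j\) are nonzero rational functions, the \(q_j\) are polynomials with \(q_j(0)=0\), and the pairs \((q_j,\deg\rho_j)\) are distinct. Put \(d_{ij}=\deg(q_i'-q_j')\) if \(q_i\ne q_j\), and \(d_{ij}=-1\) otherwise. We claim that \(e^{-\sum q_j}\Wr(f_0,\dots,f_k)\) is a nonzero rational function of degree
\begin{equation}\label{eq:degree}
    \sum_j\deg\rho_j+\sum_{i<j}d_{ij}.
\end{equation}
This is clear for \(k=0\). In general, \(\Wr(f_0,\dots,f_k)=f_0\Wr(g_1,\dots,g_k)\), where
\[
    g_j=f_j\Bigl(\frac{f_j'}{f_j}-\frac{f_0'}{f_0}\Bigr)
    =f_j\Bigl(q_j'-q_0'+\frac{\deg\rho_j-\deg\rho_0}{z}+\cO(z^{-2})\Bigr).
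\]
Thus \(e^{-q_j}g_j\) is rational of degree \(\deg\rho_j+d_{0j}\). The shift \(d_{0j}\) depends only on \(q_j\), so the new pairs are distinct. The claim follows by induction.

Suppose now that \(\cV\) has a basis as in the statement. By elimination among the elements with a common exponent, we can make the pairs distinct. The claim shows that functions with distinct pairs are linearly independent, so both \(\ii z^2\) and \(-\ii z^2\) occur as exponents. For a group of \(l\) elements with a common exponent, the degrees of the \(\rho_j\) add up to at least \(\binom l2\). This compensates the terms \(d_{ij}=-1\) within the group. All other \(d_{ij}\) are nonnegative, and the exponents \(\pm\ii z^2\) contribute \(1\). By \eqref{eq:degree}, the Wronskian is an exponential times a nonconstant polynomial, so it has a zero. This contradicts Abel's formula \(\Wr'=-a_1\Wr\).
\end{proof}

Let \(K_\circ\) be the differential field generated by \(\cV\) over \(\bC(z)\). Its elements are meromorphic on \(\bC\). Let \(\fg\) be the Lie algebra of its symmetries, which is the Lie algebra of the differential Galois group. A symmetry maps solutions to solutions, so \(\fg\) acts faithfully on \(\cV\).

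The field \(K_\circ\) is generated by the entries of a Wronskian matrix \(\Phi\), and \(\partial\Phi=A\Phi\) for a matrix \(A\) over the base field. For \(\delta\in\Der K_\circ\), this gives
\begin{equation}\label{eq:PV}
    \partial(\Phi^{-1}\delta\Phi)=\Phi^{-1}[\partial,\delta]\Phi .
\end{equation}
The entries of \(\Phi^{-1}\delta\Phi\) are therefore functionals with common kernel zero that satisfy \eqref{eq:frameA}. Hence \(K_\circ\) has a frame.

\begin{lemma}[Failure of nilpotency]\label{lem:nilpotent}
The Lie algebra \(\fg\) is not nilpotent.
\end{lemma}

\begin{proof}
Since \(K_\circ\) has a frame, an element annihilated by \(\fg\) is algebraic over \(\bC(z)\). It is also meromorphic on \(\bC\), and hence rational.

Suppose that \(\fg\) is nilpotent. We use the weight decomposition for finite-dimensional representations of nilpotent complex Lie algebras \cite[Chapter~II]{Jacobson}. It states that \(\cV\) is a direct sum of invariant subspaces, each having a basis \(U_1,\dots,U_l\) and a linear functional \(\chi\) on \(\fg\) such that
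\[
    \zeta U_i\in\chi(\zeta)U_i+\spanop_{\bC}(U_1,\dots,U_{i-1}),\qquad\zeta\in\fg .
\]
Fix one summand. The function \(U_1'/U_1\) is annihilated by \(\fg\), so it is rational. As \(U_1\) is entire, the poles are simple with positive integer residues. Hence \(U_1=\rho e^q\) with polynomials \(\rho\) and \(q\).

We show by induction that \(f_i=U_i/U_1\) is rational, starting from \(f_1=1\). If \(f_1,\dots,f_{i-1}\) are rational, define \(c_1,\dots,c_{i-1}\in K_\circ\) by the nonsingular linear system
\[
    f_i^{(a)}=\sum_{b<i}c_bf_b^{(a)},\qquad a=0,\dots,i-2 .
\]
For \(\zeta\in\fg\) we have \(\zeta f_i=\sum_{b<i}\kappa_bf_b\) with constants \(\kappa_b\). Applying \(\zeta\) to the system gives \(\zeta c_b=\kappa_b\). Hence \(c_b'\) is annihilated by \(\fg\) and is rational. A meromorphic function on \(\bC\) with a rational derivative is rational. Thus the \(c_b\), and with them \(f_i\), are rational.

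Since \(U_i=f_i\rho e^q\) is entire, \(f_i\rho\) is a polynomial. Taking all summands together gives a basis excluded by Lemma~\ref{lem:wronskian}.
\end{proof}

\subsection{The Main Theorem}

\begin{thm}[Closed-form Lagrange schemes are not refinable]\label{thm:main}
Let \(m\ge3\), \(1\le r\le m-1\) and \(n\ge2\). Let \(S\) be a Lagrange scheme on \(\Gr(r,m)\) that has a closed form at some \(t_*\in[0,1]\setminus\{t_0,\dots,t_n\}\). Then \(S\) is not linearly refinable, and hence \(p(S)<\infty\). In particular, the following hold for curves of small diameter.
\begin{enumerate}[(i)]
\item For almost all tuples \(\bY\) of small diameter, the infimum of \(\err(\gamma)\) over the curves through \(\bY\) is positive.
\item There is \(c>0\) such that, for all small \(\eps\), some tuple of diameter at most \(\eps\) has \(\err(\gamma)\ge c\,\eps^{p(S)}\) for every curve \(\gamma\) through it.
\end{enumerate}
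\end{thm}

\begin{proof}
Statements (i) and (ii) follow from the first assertion, Lemma~\ref{lem:order} and \eqref{eq:bestcase}. Suppose, for a contradiction, that \(S\) is linearly refinable. Put \(t_{n+1}=t_*\) and \(z_j=x+t_jh\) for \(j=0,\dots,n+1\), and abbreviate \(w_j=w_j(\theta_{x,h};t_*)\). On a small disc \(\mathcal D\) centered at zero, Proposition~\ref{prop:ode} gives
\begin{equation}\label{eq:key}
    U(z_{n+1})=\sum_{j=0}^nw_j\,U(z_j),\qquad U\in\cV .
\end{equation}

We first check that Lemma~\ref{lem:taylor} applies to the \(w_j\). Let \(\xi=(\Xi_0,\dots,\Xi_n)\) be a tuple of small \((m-r)\times r\) matrices, and let \(E_{11}\) be the first matrix unit. Define
\[
    X_j=\frac{\sin(z_j^2)E_{11}+\Xi_j}{\cos(z_j^2)},\qquad
    f(x,h,\xi)=\cos(z_{n+1}^2)\,S(\bX;t_*)_{21}.
\]
The function \(f\) is analytic on a small product \(\mathcal D\times\mathcal B\), and \(w_j\) is its derivative with respect to \((\Xi_j)_{21}\) at \(\xi=0\). By hypothesis, \(\mathcal B\) contains an open set on which \(S(\,\cdot\,;t_*)\) has a closed form. Its preimage under \((x,h,\xi)\mapsto\bX\) is open, and it is nonempty because \(\bX=\xi\) when \(x=h=0\). Appending the displayed formulas to the system shows that \(f\) has a closed form there.

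For \(j=0,\dots,n+1\), let \(K_j=\{g(z_j):g\in K_\circ\}\), and let \(K\subset\cM\) be the field generated by all \(K_j\). It is a differential field over \(\bC(x,h)\). The calculation \eqref{eq:PV} applies to each matrix \(\Phi(z_j)\) and to both \(\partial_x\) and \(\partial_h\), so \(K\) has a frame. It also shows that \(\Phi(z_j)^{-1}Z\Phi(z_j)\) is constant for every symmetry \(Z\) of \(K\). Hence every symmetry of \(K\) preserves each \(K_j\).

The weights lie in \(K\). Indeed, if \(h\ne0\) and \(U\in\cV\) vanishes at \(z_0,\dots,z_n\), then by \eqref{eq:relation} it vanishes on an interval and is zero. So we may apply Cramer's rule to \eqref{eq:key}, with \(U\) running through a basis.

Now take any \(\zeta_0,\dots,\zeta_n\in\fg\), and fix \(j\le n\). Since \(t_j\ne t_*\), the functions \(z_j\) and \(z_{n+1}\) are independent linear coordinates on \(\bR^2\). The multiplication map \(K_j\otimes_{\bC}K_{n+1}\to K\) is therefore injective. Hence \(1\otimes\zeta_j\) defines a symmetry of the field generated by \(K_j\) and \(K_{n+1}\). By Lemma~\ref{lem:restrict}(i), it extends to a symmetry \(Z_j\) of \(K\). Thus \(Z_j\) vanishes on \(K_j\) and acts as \(\zeta_j\) on \(K_{n+1}\).

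Consider the iterated commutator
\[
    Z=[Z_0,[Z_1,\dots,[Z_{n-1},Z_n]\dots]].
\]
For each \(j\le n\), all its entries preserve \(K_j\) and one of them vanishes there. So \(Z\) vanishes on \(K_0,\dots,K_n\). It is a commutator of two symmetries, so it annihilates every \(w_j\) by Lemma~\ref{lem:taylor}. By \eqref{eq:key}, it annihilates \(U(z_{n+1})\) for all \(U\in\cV\). This means that
\[
    [\zeta_0,[\zeta_1,\dots,[\zeta_{n-1},\zeta_n]\dots]]=0 .
\]
The \(\zeta_j\) were arbitrary, so \(\fg\) is nilpotent. This contradicts Lemma~\ref{lem:nilpotent}.
\end{proof}

Because closed forms include inverse maps, the theorem also applies to curves described by control points. Define a \emph{B\'ezier scheme} as in Definition~\ref{def:scheme}, omitting (S1) and replacing the \(L_j\) in (S3) by the Bernstein polynomials of degree \(n\). It has the \emph{subdivision property} if, for every control polygon of small diameter \(\eps\), each half of the curve, reparametrized by \(\phi_\sigma\), is the curve of some control polygon whose diameter tends to zero with \(\eps\). No rule for the new control points is prescribed.

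\begin{cor}[B\'ezier schemes]\label{cor:bezier}
Under Assumption~\ref{assump:standing}, suppose that the values of a B\'ezier scheme at \(t_0,\dots,t_n\) and at one further parameter jointly have a closed form on open sets of control polygons arbitrarily close to \(\bX=0\). Then the scheme does not have the subdivision property.
\end{cor}

\begin{proof}
Let \(\Psi\) map a control polygon to the values of its curve at the nodes. It fixes constant tuples. Its derivative there is given by the Bernstein collocation matrix, which is invertible. Hence \(\Psi\) is an equivariant analytic diffeomorphism between neighborhoods of the set of constant tuples. Composing the B\'ezier scheme with \(\Psi^{-1}\) gives a Lagrange scheme with a closed form at the further parameter. The subdivision property would make this scheme refinable, contrary to Theorem~\ref{thm:main}.
\end{proof}

\section{Schemes of Arbitrarily High Refinement Order}\label{sec:finite}

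We now show that Theorem~\ref{thm:main} cannot be strengthened to a uniform bound on \(p(S)\). The construction approximates interpolation by the Riemannian polynomials of \cite{Hinkle}, which are obtained by rolling the manifold along a Euclidean polynomial as in \cite{JuppKent}. We first record the properties of these known curves that we need.

\subsection{Interpolation by Riemannian Polynomials}

Given \(q\in\Gr(r,m)\) and small \(c=(c_1,\dots,c_n)\in\fp_q^n\), define
\begin{equation}\label{eq:rolling}
    A(t)=\sum_{j=1}^nL_j(t)c_j,\qquad g'=gA',\quad g(0)=I,\qquad
    \Gamma(c;t)=\Log_q(g(t)q).
\end{equation}
The map \(\Gamma\) is analytic, and conjugation by \(J_q\) shows that it is odd in \(c\). Hence \(\Gamma(c;t)=A(t)+\cO(\|c\|^3)\). For data of small diameter, put \(q=\cY_0\) and \(v_j=\Log_q\cY_j\). The equations \(\Gamma(c;t_j)=v_j\), \(j=1,\dots,n\), have a unique small solution \(c^*\), which is analytic in the data. Set \(S_\infty(\bY;t)=\Exp_q\Gamma(c^*;t)\).

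\begin{prop}[A refinable scheme]\label{prop:rolling}
The map \(S_\infty\) is a refinable Lagrange scheme. Its error for a \(C^{n+1}\) curve sampled on an interval of length \(h\) is \(\cO(h^{n+1})\).
\end{prop}

\begin{proof}
Condition (S1) holds by construction, and (S2) follows from uniqueness. If the \(v_j\) are multiples of one matrix, then \(c^*=v\) and \(g=e^{A}\), which gives (S3).

Put \(a=\phi_\sigma(0)\). The curve \(g(\phi_\sigma(t))q\) is again of the form \eqref{eq:rolling}, with base point \(g(a)q\), polynomial \(g(a)\bigl(A(\phi_\sigma(t))-A(a)\bigr)g(a)^{-1}\), and solution \(g(\phi_\sigma(t))g(a)^{-1}\). By uniqueness, it is the interpolant of its own samples. Thus \(S_\infty\) is refinable.

Finally, let \(\gamma\) be a \(C^{n+1}\) curve on \([0,h]\) with orthogonal projectors \(P(t)\), and put \(q=\gamma(0)\). The solution of \(g'=[P',P]g\), \(g(0)=I\), satisfies \(\gamma(t)=g(t)q\), and \(g^{-1}g'\) is a \(C^n\) curve in \(\fp_q\). Replace \(g^{-1}g'\) by its Taylor polynomial of degree \(n-1\). By Gronwall's inequality, the resulting curve lies within \(\cO(h^{n+1})\) of \(\gamma\). After rescaling to \([0,1]\), it is reproduced exactly by \(S_\infty\). The error bound follows because \(S_\infty\) is Lipschitz in the data.
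\end{proof}

By Theorem~\ref{thm:main}, \(S_\infty\) has no closed form at any point other than a node.

\subsection{The Number of GLERP Steps}

\begin{thm}[Cost of a given refinement order]\label{thm:steps}
Let Assumption~\ref{assump:standing} hold.
\begin{enumerate}[(i)]
\item Every \(\GLERP\) scheme \(S\) with \(s\) steps satisfies \(p(S)\le6^{(n+3)s}\).
\item For every integer \(p\ge3\), there is a \(\GLERP\) scheme \(S_p\) with at most \(C_np^5\) steps and \(p(S_p)\ge p\), where \(C_n\) depends only on \(n\). If \(p\ge n+1\), its error for \(C^{n+1}\) curves is \(\cO(h^{n+1})\).
\end{enumerate}
In (ii), the admissible diameter and the error constants may depend on \(p\).
\end{thm}

\begin{proof}
(i) By Theorem~\ref{thm:main}, \(R_{\sigma,l}(\theta;t)\ne0\) for some \(\sigma,l,t\) and some small \(\theta\). Consider the analytic function \(R(\eps)=R_{\sigma,l}(\eps\theta;t)\). It is obtained by linearizing \(n+3\) evaluations of the scheme, which contain \(s'=(n+3)s\) steps. In step \(k\), the angle in \eqref{eq:linglerp} is \(\eps\ell_k\), where \(\ell_k\) and the parameter \(\lambda_k\) do not depend on \(\eps\).

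By the chain rule, \(R\) is a signed sum, over paths through the computation, of products of the coefficients in \eqref{eq:linglerp}. A path meets each step at most once. Multiply \(R\) by the product of \(\sin(\eps\ell_k)\) over the steps with \(\ell_k\ne0\). Every term then becomes a constant times a product containing, for each such step, exactly one of
\[
    \sin(\eps\ell_k),\qquad\sin(\eps\lambda_k\ell_k),\qquad\sin(\eps(1-\lambda_k)\ell_k).
\]
The result is a nonzero exponential sum in \(\eps\) with at most \(6^{s'}\) distinct frequencies. By the Vandermonde determinant, it vanishes at zero to order at most \(6^{s'}-1\). The same holds for \(R\), and \eqref{eq:linorder} gives \(p(S)\le6^{s'}\).

(ii) Let the data have diameter at most \(\eps\), and put \(q=\cY_0\). We represent a vector \(v\in\fp_q\) by the point \(\Exp_qv\). Multiplication by a scalar is then one \(\GLERP\) step from \(q\). By \eqref{eq:reflection}, applying \(e^v\) to a point takes three steps. All vectors below are \(\cO(\eps)\).

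We first approximate addition by Richardson extrapolation. Doubling the geodesic midpoint gives an operation \(a_2(v,w)=v+w+\cO(\eps^2)\). Suppose that
\[
    a_k(v,w)=v+w+\rho_k(v,w)+\cO(\eps^{k+1}),
\]
where \(\rho_k\) is homogeneous of degree \(k\ge2\). Then \(2a_k(v/2,w/2)\) has the same expansion with \(2^{1-k}\rho_k\) in place of \(\rho_k\). Let \(a_{k+1}(v,w)\) be the \(\GLERP\) of these two points with parameter \((1-2^{1-k})^{-1}\). In coordinates, a \(\GLERP\) step differs from the affine combination by at most a constant times the squared distance of its arguments, here \(\cO(\eps^{2k})\). Hence \(a_{k+1}(v,w)=v+w+\cO(\eps^{k+1})\). To evaluate \(a_p\), we need \(a_k\) at \(2^{-l}(v,w)\) for \(k+l\le p\). Addition with error \(\cO(\eps^p)\) therefore costs \(\cO(p^2)\) steps.

We next approximate \(\Gamma\). For \(N\ge1\), set
\[
    g_N=e^{A_1}e^{A_2}\cdots e^{A_N},\qquad A_l=A(lt/N)-A((l-1)t/N).
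\]
As \(N\to\infty\), \(g_N\to g(t)\) locally uniformly for complex \(c\), so the Taylor terms in \(c\) converge. The term of degree \(d\ge1\) in \(g_N\) is
\[
    \sum_{k=1}^d\ \sum_{\substack{d_1+\dots+d_k=d\\ d_i\ge1}}\ \sum_{1\le l_1<\dots<l_k\le N}
    \frac{A_{l_1}^{d_1}\cdots A_{l_k}^{d_k}}{d_1!\cdots d_k!}.
\]
Each \(A_l\) is a polynomial in \(l\) and \(1/N\), of degree at most \(n\) in \(1/N\). Nested sums of monomials in the \(l_i\) are polynomials in \(N\). The displayed term is thus a Laurent polynomial in \(N\) with no power below \(N^{-nd}\). Since it converges, it is a polynomial in \(1/N\) of degree at most \(nd\). Substitution into the Taylor series of \(g\mapsto\Log_q(gq)\) preserves this degree bound.

Choose \(\beta_1,\dots,\beta_{np}\) so that \(\sum_N\beta_N\psi(1/N)=\psi(0)\) for all polynomials \(\psi\) of degree less than \(np\). Then
\[
    \sum_{N=1}^{np}\beta_N\Log_q(g_Nq)=\Gamma(c;t)+\cO(\eps^p),
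\]
uniformly in \(t\). For fixed \(n\), the left side needs \(\cO(p^2)\) additions, scalings and applications of exponentials. Replacing each addition by \(a_p\) gives a map \(\widetilde\Gamma=\Gamma+\cO(\eps^p)\) computed in \(\cO(p^4)\) steps.

To approximate \(c^*\), start from \(c=v\) and repeat the simultaneous update
\[
    c_j\leftarrow c_j+v_j-\widetilde\Gamma(c;t_j),\qquad j=1,\dots,n,
\]
again using \(a_p\). On vectors of size \(\cO(\eps)\), the map \(c\mapsto\Gamma(c;t_j)-c_j\) has Lipschitz constant \(\cO(\eps^2)\). Each update therefore multiplies \(\|c-c^*\|\) by \(\cO(\eps^2)\) and adds \(\cO(\eps^p)\). After \(p\) updates, which take \(\cO(p^5)\) steps, the curve \(\cZ(t)=\Exp_q\widetilde\Gamma(c;t)\) lies within \(\cO(\eps^p)\) of \(S_\infty(\bY;t)\).

It remains to restore exact interpolation. Define
\[
    T_j(t)=\exp\bigl(L_j(t)\Log_{\cZ(t_j)}\cY_j\bigr),\qquad
    S_p(\bY;t)=T_0(t)\cdots T_n(t)\,\cZ(t).
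\]
By \eqref{eq:reflection}, each factor is applied in three steps, and \(T_j(t)=I+\cO(\eps^p)\). At \(t=t_j\), the factor \(T_j\) maps \(\cZ(t_j)\) to \(\cY_j\) and all other factors equal \(I\). This proves (S1). For data on a geodesic, all vectors are collinear, so the additions are exact and \(\widetilde\Gamma(c;t)=A(t)\). Then \(c=v\) throughout and \(T_j=I\), which proves (S3). All step parameters are polynomials in \(t\), so \(S_p\) is a \(\GLERP\) scheme.

We have shown that \(S_p\) lies within \(\cO(\eps^p)\) of \(S_\infty\). Since \(S_\infty\) is refinable and Lipschitz in the data, \(p(S_p)\ge p\). The accuracy statement follows from Proposition~\ref{prop:rolling}, with \(\eps=\cO(h)\).
\end{proof}

\section{Comparison of the Standard Methods}\label{sec:comparison}

Tangent-space interpolation \(\mathrm{TSI}_n\), with a fixed one of the data points as reference, is a Lagrange scheme. It has a closed form by Remark~\ref{rem:closed}. The center-of-mass interpolant of \cite{Sander} is the nearby solution \(\cZ\) of \(\sum_jL_j(t)\Log_{\cZ}\cY_j=0\), and it is a Lagrange scheme by the implicit function theorem. Although it is computed by iteration, it also has a closed form in our sense. Indeed, if \(t\) is not a node, then \(L_0(t)\ne0\) and
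\[
    \cY_0=\Exp_{\cZ}\Bigl(-L_0(t)^{-1}\sum_{j\ge1}L_j(t)\Log_{\cZ}\cY_j\Bigr).
\]
So \(\bY\mapsto(\cZ,\cY_1,\dots,\cY_n)\) is the inverse of an explicit local diffeomorphism. Theorem~\ref{thm:main} applies to both methods. Table~\ref{tab:comparison} collects the results.

\begin{table}[ht]
\centering
\caption{Refinement order of Lagrange schemes under Assumption~\ref{assump:standing}.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Scheme & Closed form & \(\GLERP\) steps & Refinement order\\
\midrule
\(\GIDER_n\) & yes & \(n(n+1)/2\) & \(3\)\\
\(\mathrm{TSI}_n\) & yes & -- & finite\\
Center of mass & yes (implicit) & -- & finite\\
Any \(\GLERP\) scheme & yes & \(s\) & at most \(6^{(n+3)s}\)\\
\(S_p\) & yes & at most \(C_np^5\) & finite, at least \(p\)\\
Riemannian polynomials & no & -- & infinite\\
\bottomrule
\end{tabular}
\end{table}

Simple examples show the role of the hypotheses. For \(n=1\), \(\GLERP\) is refinable. On the circle \(\Gr(1,2)\), every \(\GIDER_n\) is refinable. Both halves of the interval are needed in the defect, since \(\mathrm{TSI}_n\) with reference \(\cY_0\) reproduces its own left half exactly. Lagrange interpolation of the graph coordinates is explicit and refinable within one chart, but it violates (S2) and (S3). Interpolation of the orthogonal projectors, the third method compared in \cite{Leung}, satisfies (S2) but not (S3), and our theorem makes no claim about it.

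\section{Conclusion}\label{sec:conclusion}

On a Grassmann manifold of dimension at least two, the exactness of \(\GLERP\) on geodesics has no closed-form extension to three or more nodes within the class of Lagrange schemes. For almost all nearby data, a closed-form scheme reproduces no curve through the data on an interval and both of its halves. The defect is cubic for \(\GIDER_n\). It can be reduced to any finite order with \(\GLERP\) steps while keeping the approximation order \(n+1\), and it vanishes for Riemannian polynomials, which consequently have no closed form.

Two questions remain. For fixed \(n\), the least number of steps giving refinement order at least \(p\) lies between constant multiples of \(\log p\) and \(p^5\), and we do not know its true growth. We also do not know whether Theorem~\ref{thm:main} remains valid when (S3) is dropped and equivariance is kept.

\begin{thebibliography}{99}

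\bibitem{Leung}
S. Leung,
\newblock Geodesic interpolation on the Grassmann manifold: GLERP and recursive GIDER interpolants,
\newblock arXiv:2606.16463, 2026.

\bibitem{LeungSphere}
S. Leung,
\newblock Local consistency and higher-order structure of spherical interpolation,
\newblock arXiv:2606.12802, 2026.

\bibitem{ParkRavani}
F. C. Park and B. Ravani,
\newblock B\'ezier curves on Riemannian manifolds and Lie groups with kinematics applications,
\newblock \emph{Journal of Mechanical Design}, 117:36--40, 1995.

\bibitem{LinWalker}
A. Lin and M. Walker,
\newblock CAGD techniques for differentiable manifolds,
\newblock in \emph{Algorithms for Approximation IV}, Proceedings of the 2001 International Symposium.

\bibitem{Mosquera}
R. Mosquera, A. El Hamidi, A. Hamdouni, and A. Falaize,
\newblock Generalization of the Neville--Aitken interpolation algorithm on Grassmann manifolds: applications to reduced order model,
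\newblock arXiv:1907.02831, 2019.

\bibitem{AmsallemFarhat}
D. Amsallem and C. Farhat,
\newblock Interpolation method for adapting reduced-order models and application to aeroelasticity,
\newblock \emph{AIAA Journal}, 46(7):1803--1813, 2008.

\bibitem{Sander}
O. Sander,
\newblock Geodesic finite elements of higher order,
\newblock \emph{IMA Journal of Numerical Analysis}, 36(1):238--266, 2016.

\bibitem{Noakes}
L. Noakes,
\newblock Nonlinear corner-cutting,
\newblock \emph{Advances in Computational Mathematics}, 8:165--177, 1998.

\bibitem{Mancinelli}
C. Mancinelli, G. Nazzaro, F. Pellacini, and E. Puppo,
\newblock b/Surf: interactive B\'ezier splines on surfaces,
\newblock arXiv:2102.05921, 2021.

\bibitem{JuppKent}
P. E. Jupp and J. T. Kent,
\newblock Fitting smooth paths to spherical data,
\newblock \emph{Applied Statistics}, 36(1):34--46, 1987.

\bibitem{Hinkle}
J. Hinkle, P. Muralidharan, P. T. Fletcher, and S. Joshi,
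\newblock Polynomial regression on Riemannian manifolds,
\newblock arXiv:1201.2395, 2012.

\bibitem{Hanik}
M. Hanik, E. Nava-Yazdani, and C. von Tycowicz,
\newblock De Casteljau's algorithm in geometric data analysis: theory and application,
\newblock arXiv:2402.07550, 2024.

\bibitem{MicchelliPrautzsch}
C. A. Micchelli and H. Prautzsch,
\newblock Uniform refinement of curves,
\newblock \emph{Linear Algebra and its Applications}, 114/115:841--870, 1989.

\bibitem{MoralesRamis}
J. J. Morales-Ruiz and J.-P. Ramis,
\newblock Galoisian obstructions to integrability of Hamiltonian systems,
\newblock \emph{Methods and Applications of Analysis}, 8(1), 2001.

\bibitem{Casale}
G. Casale,
\newblock Morales--Ramis theorems via Malgrange pseudogroup,
\newblock \emph{Annales de l'Institut Fourier}, 59(7):2593--2610, 2009.

\bibitem{Ax}
J. Ax,
\newblock On Schanuel's conjectures,
\newblock \emph{Annals of Mathematics}, 93:252--268, 1971.

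\bibitem{Rosenlicht}
M. Rosenlicht,
\newblock On Liouville's theory of elementary functions,
\newblock \emph{Pacific Journal of Mathematics}, 65(2):485--492, 1976.

\bibitem{JaouiKirby}
R. Jaoui and J. Kirby,
\newblock Integration in finite terms and exponentially algebraic functions,
\newblock arXiv:2510.26248, 2025.

\bibitem{Ribet}
K. A. Ribet,
\newblock Galois action on division points of abelian varieties with real multiplications,
\newblock \emph{American Journal of Mathematics}, 98(3):751--804, 1976.

\bibitem{EdelmanAriasSmith}
A. Edelman, T. A. Arias, and S. T. Smith,
\newblock The geometry of algorithms with orthogonality constraints,
\newblock \emph{SIAM Journal on Matrix Analysis and Applications}, 20(2):303--353, 1998.

\bibitem{Lang}
S. Lang,
\newblock \emph{Algebra}, revised third edition,
\newblock Springer, 2002.

\bibitem{Jacobson}
N. Jacobson,
\newblock \emph{Lie Algebras},
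\newblock Interscience, 1962.

\end{thebibliography}
\end{document}
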